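# Optimal Public Signaling Limits the Adverse Effect of V2V Adoption to a Factor of 4/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wider adoption of vehicle-to-vehicle (V2V) hazard warnings can make accidents more likely. Liu, Brown and Paarporn showed that optimal signaling removes this effect when drivers are identical and warnings are never false. We extend their model to heterogeneous accident costs, noisy detection and arbitrary finite public signals. We assume that equipment is independent of a driver's cost and that detection does not become less informative as adoption grows. Under optimal public signaling, higher adoption can then raise the accident probability by a factor of 4/3, and never by more. Allowing all positive costs, the effect vanishes for every population and detector exactly when the accident function is concave. It vanishes for every accident function and detector exactly when drivers are identical or the reckless fraction is convex in perceived risk.

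## 1. Introduction

A V2V warning system changes behavior in two ways. Drivers who see a warning become more careful, and drivers who see none become less careful. Both responses alter the frequency of accidents, and hence what a warning means. Whether equipping more vehicles improves safety is therefore a question about equilibrium.

Traffic equilibria in the sense of Wardrop (1952) can respond badly to information. Acemoglu et al. (2018) show that learning about more routes can harm the drivers who learn. Information design asks how a sender should respond to such effects (Kamenica and Gentzkow, 2011; Bergemann and Morris, 2019). For routing on parallel networks, Zhu and Savla (2022) identify a class of private signaling policies whose optimal cost is nonincreasing in participation. They also give examples in which public signals perform worse when too many drivers receive them.

The hazard model studied here originates with Gould and Brown (2022), who found that warning only the equipped drivers can increase accidents. Gould and Brown (2023) also treat false positives and social cost. The closest work is Liu, Brown and Paarporn (2026), who correct the model's consistency equation and vary the adoption level. Their Theorem 1 gives a numerical instance in which adoption increases accidents under a fixed display probability. Their Theorem 2 shows that optimizing this probability makes the accident probability weakly decreasing in adoption. They assume identical drivers and no false warnings, and leave noisy signals to future work.

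We remove both assumptions and determine how much of their guarantee survives. In the model of Section 2, our contributions are the following.

- We bound the effect of an arbitrary fixed signal. If the accident probability without V2V is $P_0$, then with V2V it lies in $[P_0/2,(1+P_0)/2]$. Both ends are attained.
- We prove that under optimal public signaling, increasing adoption multiplies the accident probability by at most $4/3$. Two driver types and a perfect detector attain this constant.
- We find the exact condition on the accident function alone, and the exact condition on the population alone, that guarantees monotonicity under optimal public signaling. Our sufficiency theorem contains Theorem 2 of Liu et al. as a special case.

Section 2 gives the model and Section 3 the results. Section 4 contains the proofs, Section 5 discusses consequences, and Section 6 concludes.

## 2. Model

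### 2.1 Model Setup

There is a unit mass of drivers, of whom a fraction $y\in[0,1]$ are equipped. Each drives carefully or recklessly. Let $A$ be the event of an accident. Careful driving costs $1$ on $\neg A$, reckless driving costs $r>0$ on $A$, and all other costs are zero. A driver who assigns probability $\mu$ to $A$ thus prefers recklessness when $\mu$ is below the *threshold* $\theta=1/(1+r)$, and care when $\mu$ is above it.

Thresholds follow an arbitrary distribution $\nu$ on $(0,1)$, which is the same for equipped and unequipped drivers. Put
$$g(\mu)=\nu\{\theta>\mu\},\qquad \bar g(\mu)=\nu\{\theta\ge\mu\}.$$
The reckless fraction of a group with belief $\mu$ can be any number in $[g(\mu),\bar g(\mu)]$. Both functions are weakly decreasing, equal $1$ at $0$, and equal $0$ at $1$. The function $g$ is right-continuous, $\bar g$ is left-continuous, and
$$\mu<\mu'\implies \bar g(\mu')\le g(\mu).\tag{1}$$
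A continuous, weakly increasing *accident function* $p:[0,1]\to[0,1]$ converts the realized reckless mass into accident risk.

A *signal* $\sigma$ has finitely many messages $m$, with likelihoods $a_m=\Pr(m\mid A)$ and $b_m=\Pr(m\mid\neg A)$. Messages with $a_m=b_m=0$ are discarded. Signals are public: all equipped drivers see the same message. When $\Pr(A)=P$, message $m$ has probability and posterior
$$\pi_m(P)=Pa_m+(1-P)b_m,\qquad \mu_m(P)=\frac{Pa_m}{\pi_m(P)}.$$
We set $\mu_m\equiv1$ if $b_m=0$ and $\mu_m\equiv0$ if $a_m=0$. Otherwise $\mu_m$ is continuous and strictly increasing. In all cases,
$$\sum_m\pi_m(P)\mu_m(P)=P.\tag{2}$$

### 2.2 Equilibrium Definition

An *equilibrium* for $(\sigma,y)$ consists of $P\in[0,1]$ and reckless fractions
$$u\in[g(P),\bar g(P)],\qquad u_m\in[g(\mu_m(P)),\bar g(\mu_m(P))]$$
for unequipped drivers and for equipped drivers who see $m$, such that
$$P=\sum_m\pi_m(P)\,p\big((1-y)u+yu_m\big).\tag{3}$$
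This is the corrected consistency equation of Liu et al. (2026), written for any number of messages. Proposition 5 shows that it determines a unique $P$, denoted $P^{\rm ne}(\sigma,y)$.

### 2.3 Detection and Signaling

A *garbling* of a signal is obtained by randomly relabeling its messages with no further access to $A$ (Blackwell, 1953). At adoption level $y$, the designer observes a signal $\tau_y$, called the *detector*. We assume throughout that $\tau_y$ is a garbling of $\tau_{y'}$ whenever $y\le y'$. The detector may both miss accidents and report false ones.

For $k\in[0,1]$, let $\sigma^k$ be the signal that shows a warning with probability $k$ on $A$, never shows one on $\neg A$, and is otherwise silent. Thus $\sigma^0$ is uninformative and $\sigma^1$ is perfect. We consider two menus for the designer.

- The *public menu* consists of all garblings of $\tau_y$.
- The *display menu* is defined when $\tau_y=\sigma^{q(y)}$ with $q$ weakly increasing. It consists of the signals $\sigma^{\beta q(y)}$ for $\beta\in[0,1]$.

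Both menus contain an uninformative signal and grow with $y$. The model of Liu et al. is the display menu with a single cost $r>1$.

### 2.4 Notation

Let $P^*_{\rm pub}(y)$ and $P^*_{\rm disp}(y)$ be the infima of $P^{\rm ne}(\sigma,y)$ over the two menus. Let $P_0$ be the equilibrium accident probability at $y=0$. It is characterized by
$$p(g(P_0))\le P_0\le p(\bar g(P_0)),\tag{4}$$
and an uninformative signal yields $P_0$ at every $y$. When the prior $P$ is clear, we write $\pi_m$ and $\mu_m$.

## 3. Main Results

We first measure the adverse effect under a fixed signal, then under optimal signaling, and finally determine when it disappears.

### 3.1 Size of the Adverse Effect under a Fixed Signal

**Theorem 1.** *For every $p$, $\nu$, signal $\sigma$ and adoption level $y$,*
$$\frac{P_0}{2}\le P^{\rm ne}(\sigma,y)\le\frac{1+P_0}{2}.$$
*Both bounds are attained. In particular, for every $r>1$, the model of Liu et al. has an instance with fixed $\beta$ in which the accident probability rises from $P_0=1/(1+r)$ at $y=0$ to $(1+P_0)/2$ at $y=1$.*

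In that instance adoption multiplies accidents by $1+r/2$. So without optimization, no constant bounds the ratio.

### 3.2 Optimal Signaling Limits the Effect to 4/3

Our main result places no further condition on the accident function, the population or the detectors.

**Theorem 2.** *For every instance of the model and all $y\le y'$,*
$$P^*_{\rm pub}(y')\le\tfrac43P^*_{\rm pub}(y).$$
*The same inequality holds for $P^*_{\rm disp}$.*

*For the public menu the constant is best possible. For any $0<y<y'\le1$, there is an instance with a perfect detector and two costs, $r=3$ and $r=7$, in which $P^*_{\rm pub}(y)=1/8$ and $P^*_{\rm pub}(y')=1/6$.*

### 3.3 When Optimal Signaling Removes the Effect

**Theorem 3.**

*(a) If $\nu$ is a point mass or $p$ is concave, then $P^*_{\rm pub}$ and $P^*_{\rm disp}$ are weakly decreasing in $y$.*

*(b) If $g$ is convex, then $P^*_{\rm pub}$ is weakly decreasing in $y$.*

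Theorem 2 of Liu et al. is part (a) for a point mass and the display menu. The next result gives the converses.

**Theorem 4.**

*(a) Suppose $p$ is not concave. There are a two-type population and a detector $\sigma^q$, constant in $y$, for which $P^*_{\rm pub}$ is not weakly decreasing. If $p(0)>0$, the same holds for $P^*_{\rm disp}$ with three types. If $p(1)\le1/2$, all costs in these populations exceed $1$.*

*(b) Suppose $\nu$ is not a point mass and $g$ is not convex. There are a piecewise linear $p$ and a level $y<1$ such that, with a perfect detector, $P^*_{\rm pub}(y)<P^*_{\rm pub}(1)$.*

For the public menu, a given $p$ therefore guarantees monotonicity for all populations and detectors if and only if it is concave. A given population guarantees it for all accident functions and detectors if and only if it is homogeneous or $g$ is convex.

## 4. Proofs

The argument has three parts.

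- We reduce equilibrium to a scalar inequality.
- We show how to transfer a signal to a higher adoption level, and how to certify that every signal there does worse.
- We derive the four theorems.

We use the standard description of signals by their posteriors, together with bounds from supporting lines (Kamenica and Gentzkow, 2011). Zhu and Savla (2022) also argue by transferring a policy to a larger audience, in their case with private signals and at no loss.

### 4.1 Equilibrium Characterization

Define
$$\Phi_{\sigma,y}(P)=\sum_m\pi_m(P)\,p\big((1-y)g(P)+yg(\mu_m(P))\big),$$
and define $\bar\Phi_{\sigma,y}$ in the same way with $\bar g$ in place of $g$.

**Proposition 5.** *Each pair $(\sigma,y)$ has exactly one equilibrium accident probability. For every $P\in[0,1]$,*
$$P^{\rm ne}(\sigma,y)\le P\iff\Phi_{\sigma,y}(P)\le P.\tag{5}$$

**Proof (Proposition 5).** We drop the subscripts. The right side of (3) is continuous and weakly increasing in the reckless fractions. Hence $P$ is an equilibrium value exactly when
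$$\Phi(P)\le P\le\bar\Phi(P).\tag{6}$$

We first show that
$$P<P'\implies\bar\Phi(P')\le\Phi(P).\tag{7}$$
Put $c=p(g(P))$ and $v_m=p\big((1-y)g(P)+yg(\mu_m(P))\big)$. By (1), $\bar g(P')\le g(P)$. Also $\bar g(\mu_m(P'))\le g(\mu_m(P))$, since $\mu_m$ is either strictly increasing or constantly $0$ or $1$, where $g=\bar g$. Therefore
$$\bar\Phi(P')\le\sum_m\pi_m(P')v_m=\Phi(P)+(P'-P)\sum_m(a_m-b_m)(v_m-c),$$
where we used $\sum_m(a_m-b_m)=0$. If $a_m>b_m$, then $\mu_m(P)\ge P$ and $v_m\le c$. If $a_m<b_m$, then $\mu_m(P)\le P$ and $v_m\ge c$. Every term of the last sum is thus nonpositive, which proves (7).

The function $\Phi$ is lower semicontinuous and $\bar\Phi$ is upper semicontinuous, because $g$ and $\bar g$ are. So the set $\{P:\Phi(P)\le P\}$, which contains $1$, has a least element $\hat P$. For $P<\hat P$ we have $\bar\Phi(P)\ge\Phi(P)>P$. Letting $P\uparrow\hat P$ gives $\bar\Phi(\hat P)\ge\hat P$, an inequality that is trivial if $\hat P=0$. Thus $\hat P$ satisfies (6), and no smaller value does.

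For $P>\hat P$, (7) gives $\Phi(P)\le\bar\Phi(P)\le\Phi(\hat P)\le\hat P<P$. This proves uniqueness and (5). ∎

### 4.2 Optimal Signaling

The upper bound in Theorem 2 rests on the following transfer result.

**Proposition 6.** *For every signal $\sigma$ and all $y\le y'$, some garbling $\sigma'$ of $\sigma$ satisfies*
$$P^{\rm ne}(\sigma',y')\le\tfrac43P^{\rm ne}(\sigma,y).$$
*If $\sigma=\sigma^k$, one can take $\sigma'=\sigma^{k'}$ with $k'\le k$.*

A larger audience does harm only through messages that lower drivers' beliefs. The next lemma shows that, at a somewhat higher prior, the designer can keep a share of the alarming messages while never inducing a belief below the old prior.

**Lemma 7.** *Fix $\sigma$ and $P\in(0,1)$, and suppose $H=\{m:\mu_m(P)>P\}$ is nonempty. With $\pi_m,\mu_m$ evaluated at $P$, put*
$$w=\sum_{m\in H}\pi_m,\qquad\Delta=\sum_{m\in H}\pi_m(\mu_m-P).$$
*Let $t\in(0,1)$ and $P'=P+t\Delta$. Some garbling of $\sigma$, with messages $H$ and one new message $0$, has the following properties at prior $P'$:*

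- *each $m\in H$ has probability $t\pi_m$ and posterior $\mu_m$;*
- *message $0$ has probability $1-tw$ and posterior $P$.*

**Proof (Lemma 7).** Since $0<\Delta\le1-P$, we have $P<P'<1$. Represent a message by the vector of its joint probabilities with $A$ and $\neg A$ at prior $P'$. After pooling the messages outside $H$, the available vectors are
$$z_m=(P'a_m,(1-P')b_m)\quad(m\in H),\qquad z_0=\sum_{m\notin H}(P'a_m,(1-P')b_m).$$
The desired vectors are
$$z'_m=t\,(Pa_m,(1-P)b_m)\quad(m\in H),\qquad z'_0=(1-tw)(P,1-P).$$
Each family sums to $(P',1-P')$.

Let $\Lambda(x_1,x_2)=(1-P)x_1-Px_2$. This is the probability of a message times the excess of its posterior over $P$. For $m\in H$,
$$\Lambda(z_m)\ge P(1-P)(a_m-b_m)=\pi_m(\mu_m-P)>0.$$
Since $\Lambda(P',1-P')=t\Delta$, it follows that $\Lambda(z_0)\le t\Delta-\Delta<0$.

So $z_0$ has posterior below $P$, while $z_m$ has posterior $\mu_m(P')\ge\mu_m>P$. The posterior $\mu_m$ of $z'_m$ lies between these two. Hence
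$$z'_m=\alpha_mz_m+\gamma_mz_0\quad\text{for some }\alpha_m,\gamma_m\ge0.$$
The first coordinates give $\alpha_mP'a_m\le tPa_m$. As $a_m>0$, we get $\alpha_m\le1$. Because the two families have equal sums,
$$z'_0=\sum_{m\in H}(1-\alpha_m)z_m+\Big(1-\sum_{m\in H}\gamma_m\Big)z_0.$$
Apply $\Lambda$. Since $\Lambda(z'_0)=0$ and $\Lambda(z_m)>0>\Lambda(z_0)$, we obtain $\sum_{m\in H}\gamma_m\le1$.

The garbling is now explicit. Keep a message $m\in H$ with probability $\alpha_m$. Replace a message outside $H$ by $m\in H$ with probability $\gamma_m$. In all remaining cases send $0$. ∎

**Proof (Proposition 6).** Let $P=P^{\rm ne}(\sigma,y)$ and $c=p(g(P))$. If $c\le P$, then (5) gives $P^{\rm ne}(\sigma^0,y')\le P$. Assume therefore that $e:=c-P>0$, so that $P<1$.

Define $H,w,\Delta$ by the formulas in Lemma 7, and put $v_m=p\big((1-y)g(P)+yg(\mu_m)\big)$. For $m\notin H$ we have $v_m\ge c$, so
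$$(1-w)c+\sum_{m\in H}\pi_mv_m\le\Phi_{\sigma,y}(P)\le P.\tag{8}$$
This forces $w>0$, and hence $\Delta>0$. By (2),
$$\Delta=\sum_{m\notin H}\pi_m(P-\mu_m)\le(1-w)P.\tag{9}$$
Thus $w<1$ and $P>0$. Inequality (8) also gives $(1-w)c\le P$, that is,
$$e\le\frac{w}{1-w}P.\tag{10}$$

Apply Lemma 7 with $t=e/(e+\Delta)$, and call the resulting signal $\sigma'$. This choice of $t$ gives
$$P'=P+t\Delta=(1-t)c+tP.$$
We evaluate $\Phi_{\sigma',y'}$ at $P'$. After message $0$, the reckless mass is $(1-y')g(P')+y'g(P)\le g(P)$. After $m\in H$, it is
$$(1-y')g(P')+y'g(\mu_m)\le(1-y')g(P)+y'g(\mu_m)\le(1-y)g(P)+yg(\mu_m),$$
because $g(\mu_m)\le g(P)$ and $y'\ge y$. Using (8),
$$\Phi_{\sigma',y'}(P')\le(1-tw)c+t\sum_{m\in H}\pi_mv_m\le(1-t)c+tP=P'.$$
By (5), $P^{\rm ne}(\sigma',y')\le P'$.

Since $P'-P=e\Delta/(e+\Delta)$, inequalities (9) and (10) yield
$$\frac{P}{P'-P}=\frac Pe+\frac P\Delta\ge\frac{1-w}{w}+\frac1{1-w}=\frac1{w(1-w)}-1\ge3.$$
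Hence $P'\le4P/3$.

Finally, if $\sigma=\sigma^k$, then $H$ consists of the warning, whose posterior is $1$. So $\sigma'=\sigma^{k'}$ with $k'=tPk/P'\le k$. ∎

The converses need a way to separate the optimal values at two adoption levels.

**Lemma 8.** *Let the detector be $\sigma^q$ at all adoption levels, where $q\in(0,1]$. Fix $P\in(0,1)$ and put*
$$\mu_-=\frac{P(1-q)}{1-Pq},\qquad V_s(\mu)=p\big((1-s)g(P)+sg(\mu)\big).$$

*(a) Suppose $\mu_-\le\mu_L<P<\mu_H\le1$ and $(1-w)\mu_L+w\mu_H=P$. If $(1-w)V_y(\mu_L)+wV_y(\mu_H)\le P$, then $P^*_{\rm pub}(y)\le P$. If in addition $\mu_L=\mu_-$ and $\mu_H=1$, then $P^*_{\rm disp}(y)\le P$.*

*(b) Let $\ell$ be affine with $\ell(P)>P$. If $\ell\le V_{y'}$ on $[\mu_-,1]$, then $P^*_{\rm pub}(y')>P$. If $\ell\le V_{y'}$ on $[\mu_-,\theta)\cup\{1\}$ for some $\theta\in(P,1)$, then $P^*_{\rm disp}(y')>P$.*

**Proof (Lemma 8).** (a) At prior $P$, the detector's two messages have posteriors $\mu_-$ and $1$. Their joint-probability vectors are linearly independent and sum to $(P,1-P)$. The vectors $(1-w)(\mu_L,1-\mu_L)$ and $w(\mu_H,1-\mu_H)$ are nonnegative combinations of them and have the same sum. By independence, the two coefficients of each detector vector sum to $1$, so they define a garbling $\sigma$. It satisfies $\Phi_{\sigma,y}(P)\le P$, and (5) applies. If $\mu_L=\mu_-$ and $\mu_H=1$, then $\sigma=\sigma^q$.

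(b) Let $\eta=(\ell(P)-P)/2$. Since $g$ is right-continuous and $p$ is uniformly continuous, every $P'>P$ close enough to $P$ satisfies $\ell(P')-\eta>P'$ and
$$p\big((1-y')g(P')+y'g(\mu)\big)\ge V_{y'}(\mu)-\eta\quad\text{for all }\mu.$$
Fix such a $P'<1$, with $P'<\theta$ in the display case.

At prior $P'$, the posteriors of a garbling are averages of the detector's posteriors, so they lie in $[\mu_-,1]$. Those of a display signal lie in $[\mu_-,P']\cup\{1\}$. By (2), every $\sigma$ in the relevant menu therefore satisfies
$$\Phi_{\sigma,y'}(P')\ge\ell(P')-\eta>P'.$$
By (5), the infimum over that menu is at least $P'>P$. ∎

The last lemma extracts from any nonconcave function a pair of increments whose ratio is greater at a large scale than at small scales. It assumes no differentiability. For a function $f$ on $[0,1]$, a point $d\in(0,1)$ and $\rho\in(0,1]$, write
$$L(s)=f(d)-f(d-sd),\qquad R(s)=f\big(d+s\rho(1-d)\big)-f(d).\tag{11}$$

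**Lemma 9.** *Let $f$ be continuous, weakly increasing and not concave. There is $d_0\in(0,1)$ with the following property. For every $\rho\in(0,1]$, there are $d\in(d_0,1)$ and $s'\in(0,1)$ such that $L>0$ on $(0,1]$ and*
$$\limsup_{s\downarrow0}\frac{R(s)}{L(s)}\le\frac{\rho(1-d)}{d}<\frac{R(s')}{L(s')}.\tag{12}$$

**Proof (Lemma 9).** On some interval $[u,v]$, the function $f$ falls strictly below its chord $\chi$ at some point. For small $\eta>0$, the function $f(z)-\chi(z)+\eta(z-u)(v-z)$ then has a negative minimum over $[u,v]$, attained at an interior point $d_0$. Hence, for some $\kappa$ and all small $|x|$,
$$f(d_0+x)-f(d_0)\ge\kappa x+\eta x^2.\tag{13}$$
Taking $x<0$ and using monotonicity shows that $\kappa>0$. In particular, $f(z)>f(d_0)$ for all $z>d_0$.

Fix $\rho$ and a small $s'>0$. Inequality (13) gives
$$d\,R(s')>\rho(1-d)L(s')\tag{14}$$
at $d=d_0$, because the linear terms cancel. By continuity, (14) holds for all $d$ in some interval $[d_0,d_1]$ with $d_0<d_1<1$.

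Let $\bar d$ be the midpoint of this interval, and put
$$\varphi(z)=f(d_0)+\varepsilon(z-d_0)+K\max\{z-\bar d,0\}^2.$$
Choose $\varepsilon>0$ so small that $\varphi(\bar d)<f(\bar d)$, and $K>0$ so large that $\varphi(d_1)\ge f(d_1)$. Then $f-\varphi$ attains its maximum over $[d_0,d_1]$ at an interior point $d$. For small $s>0$,
$$R(s)\le\varphi\big(d+s\rho(1-d)\big)-\varphi(d),\qquad L(s)\ge\varphi(d)-\varphi(d-sd)>0.$$
As $L$ is weakly increasing, it is positive on $(0,1]$. Since $\varphi'(d)>0$, these bounds give the first inequality in (12). The second is (14). ∎

### 4.3 Proofs of Main Theorems

**Proof (Theorem 1).** Let $P=P^{\rm ne}(\sigma,y)$.

Suppose $P<P_0$. By (1) and (4), each message with $\mu_m<P_0$ contributes risk at least $p(\bar g(P_0))\ge P_0$ to $\Phi_{\sigma,y}(P)$. By (2) and Markov's inequality, these messages have total probability at least $1-P/P_0$. Thus $P\ge\Phi_{\sigma,y}(P)\ge P_0-P$, which is the lower bound.

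Suppose $P>P_0$. Each message with $\mu_m>P_0$ contributes risk at most $p(g(P_0))\le P_0$ to $\bar\Phi_{\sigma,y}(P)$. Markov's inequality for $1-\mu_m$ shows that these messages have total probability at least $1-(1-P)/(1-P_0)$. Thus $1-P\ge1-\bar\Phi_{\sigma,y}(P)\ge P-P_0$, which is the upper bound.

For equality in the upper bound, give all drivers the threshold $\theta=1/(1+r)$ and take
$$p(z)=\theta+(1-\theta)z,\qquad q(y)=y,\qquad\beta=\frac1{1+\theta}.$$
Then $P_0=\theta$ by (4). At $y=1$ and $P=(1+\theta)/2$, the warning has probability $1/2$ and silence has posterior $\theta$. Driving recklessly exactly after silence is therefore optimal, and the right side of (3) equals $(\theta+1)/2=P$.

The instance in the next proof attains the lower bound. ∎

**Proof (Theorem 2).** For a signal $\sigma$ in either menu at $y$, the signal $\sigma'$ of Proposition 6 belongs to the same menu at $y'$. Taking the infimum over $\sigma$ proves both inequalities.

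For sharpness, fix $0<y<y'\le1$ and use the perfect detector. Give half of the drivers threshold $1/4$ and half threshold $1/8$. Define
$$p(z)=\begin{cases}0,&z\le(1-y)/2,\\ 1/4,&1/2\le z\le(1+y)/2,\\ 1/2,&z\ge(1+y')/2,\end{cases}$$
and interpolate linearly in the two gaps.

At level $y$, let $\sigma$ warn with probability $1$ on $A$ and $3/7$ on $\neg A$. At $P=1/8$, the posteriors are $1/4$ and $0$, each with probability $1/2$. The corresponding reckless masses in $\Phi_{\sigma,y}$ are $(1-y)/2$ and $(1+y)/2$. Hence $\Phi_{\sigma,y}(1/8)=1/8$, and $P^*_{\rm pub}(y)\le P^{\rm ne}(\sigma,y)\le1/8$.

At level $y'$, consider any signal whose equilibrium value $P$ is below $1/4$. Then $g(P)\ge1/2$, so
$$p\big((1-y')g(P)+y'g(\mu)\big)\ge\begin{cases}1/2,&\mu<1/8,\\ 1/4,&1/8\le\mu<1/4,\\ 0,&\mu\ge1/4.\end{cases}$$
The right side is at least $1/2-2\mu$. By (2) and (6), $P\ge1/2-2P$. Therefore $P^*_{\rm pub}(y')\ge1/6$.

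The factor $4/3$ bound now forces $P^*_{\rm pub}(y)=P^{\rm ne}(\sigma,y)=1/8$ and $P^*_{\rm pub}(y')=1/6$. Here $P_0=1/4$ by (4), so $\sigma$ also attains the lower bound of Theorem 1. ∎

**Proof (Theorem 3).** Let $y<y'$, let $\sigma$ be in the menu at $y$, and put $P=P^{\rm ne}(\sigma,y)$. By (5), it suffices to find $\sigma'$ in the menu at $y'$ with $\Phi_{\sigma',y'}(P)\le P$. If $p(g(P))\le P$, the uninformative signal works. Assume otherwise, and put $h(s)=\Phi_{\sigma,s}(P)$. Then
$$h(0)=p(g(P))>P\ge h(y).\tag{15}$$

*Point mass.* Here $g(P)\in\{0,1\}$. If $g(P)=0$, then $h$ is weakly increasing, contrary to (15). So $g(P)=1$ and $h$ is weakly decreasing. Take $\sigma'=\sigma$.

*Concave $p$.* The function $h$ is concave, so (15) implies $h(y')\le h(y)$. Again take $\sigma'=\sigma$.

*Convex $g$.* Put $\lambda=y/y'$. Let $\sigma'$ forward the message of $\sigma$ with probability $\lambda$, and otherwise send an independent draw from $(\pi_m(P))_m$. At prior $P$, each message with $\pi_m>0$ keeps its probability and has posterior $\mu'_m=(1-\lambda)P+\lambda\mu_m$. By convexity,
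$$(1-y')g(P)+y'g(\mu'_m)\le(1-y)g(P)+yg(\mu_m).$$
Hence $\Phi_{\sigma',y'}(P)\le\Phi_{\sigma,y}(P)\le P$. ∎

**Proof (Theorem 4(a)).** Apply Lemma 9 to $f=p$. Use $\rho=1$ for the public menu and any $\rho\in(0,d_0p(0))$ for the display menu. Set $y'=s'$. By (12), we can choose $w\in(0,1)$ with $w/(1-w)$ slightly above $\rho(1-d)/d$, and then $y\in(0,y')$, so that
$$\frac{R(y)}{L(y)}<\frac{w}{1-w}<\frac{R(y')}{L(y')}.\tag{16}$$
In the display case $\rho(1-d)/d<p(0)$, so we may also require $w<p(0)$. Define
$$P=(1-w)\big(p(d)+R(y)\big)+w\big(p(d)-L(y)\big).$$
By (16), $P<p(d)$. Since $P$ is an average of two values of $p$, we have $P\ge p(0)$. Also $P\ge(1-w)p(d)>0$, because $p(d)\ge L(y)>0$.

Choose $\mu_L,\mu_H,\theta$ as follows.

- For the public menu, take $\mu_L=P-w\varepsilon$ and $\mu_H=\theta=P+(1-w)\varepsilon$, with $\varepsilon>0$ so small that $\mu_L>0$ and $\theta<p(d)$.
- For the display menu, take $\mu_L=(P-w)/(1-w)$, $\mu_H=1$ and any $\theta\in(P,p(d))$.

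In both cases $0<\mu_L<P$ and $(1-w)\mu_L+w\mu_H=P$. Set $q=(P-\mu_L)/(P(1-\mu_L))\in(0,1)$, so that $\mu_-=\mu_L$ in Lemma 8.

Let $\nu$ have mass $d$ at $\theta$, mass $\rho(1-d)$ at $P$, and any remaining mass at $\mu_L/2$. Then $g(P)=d$ and
$$V_s(\mu)=\begin{cases}p(d)+R(s),&\mu_L\le\mu<P,\\ p(d),&P\le\mu<\theta,\\ p(d)-L(s),&\theta\le\mu\le1.\end{cases}$$
By the definition of $P$ and Lemma 8(a), the optimal value at $y$ is at most $P$.

Now consider the decreasing affine function
$$\ell(\mu)=p(d)-L(y')\frac{\mu-P}{\mu_H-P}.$$
It satisfies $\ell(P)=p(d)>P$ and $\ell(\mu_H)=p(d)-L(y')$. By (16),
$$\ell(\mu_L)=p(d)+\frac{w}{1-w}L(y')<p(d)+R(y').$$
So $\ell\le V_{y'}$ on $[\mu_L,\theta)\cup[\mu_H,1]$. In each case Lemma 8(b) shows that the optimal value at $y'$ exceeds $P$.

All thresholds used are below $p(d)\le p(1)$. Hence all costs exceed $1$ when $p(1)\le1/2$. ∎

**Proof (Theorem 4(b)).** For $u\in[0,1]$, let $Q(u)=\min\{\mu\in[0,1]:g(\mu)\le u\}$. Then
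$$g(\mu)\le u\iff Q(u)\le\mu.\tag{17}$$
The function $Q$ is weakly decreasing and right-continuous. It satisfies $Q(1)=0$ and $0<Q<1$ on $(0,1)$. By (17), the epigraphs of $g$ and $Q$ in $[0,1]^2$ are reflections of each other, so $Q$ is not convex. Since $\nu$ is not a point mass, $Q$ is not constant on $[0,1)$.

Define $L,R$ by (11) with $f=-Q$ and $\rho=1$. We claim that there are $d\in(0,1)$ and $0<s<s'\le1$ with
$$L>0\text{ on }(0,1],\qquad\frac{R(s)}{L(s)}<\frac{R(s')}{L(s')}.\tag{18}$$

If $Q$ jumps at some $d\in(0,1)$, then $L$ is bounded below by the size of the jump, $R(s)\to0$ as $s\downarrow0$, and $R(1)=Q(d)>0$. Take $s'=1$ and $s$ small.

Otherwise, the restriction of $Q$ to $[0,1)$ has a continuous extension $\tilde Q$ to $[0,1]$. If $\tilde Q$ is not convex, Lemma 9 applied to $-\tilde Q$ gives (18). The value at $1$ plays no role there, since $s'<1$.

If $\tilde Q$ is convex, then $\tilde Q\ne Q$, so $\tilde Q(1)>0$. Being convex, weakly decreasing and nonconstant, $\tilde Q$ is strictly decreasing on $[0,d]$ for some $d\in(0,1)$. For this $d$, the function $L$ is positive and continuous on $(0,1]$, while $R$ jumps upward at $1$. Take $s'=1$ and $s$ close to $1$. This proves the claim.

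Put $P=Q(d)$. Since $Q(u)>P$ for all $u<d$, (17) gives $g(P)=d$. Set
$$y=\frac s{s'},\qquad D_-=d-sd,\qquad D_+=d+s(1-d),\qquad w=\frac{R(s')}{R(s')+L(s')}.$$
For small $\eta>0$, let $R_\eta=P-Q(D_++\eta)$ and $L_\eta=Q(D_-+\eta)-P$. By right-continuity, these tend to $R(s)$ and $L(s)$ as $\eta\downarrow0$. By (18), we can fix $\eta$ such that $D_-+\eta<d$, $D_++\eta<1$ and
$$w_\eta:=\frac{R_\eta}{R_\eta+L_\eta}<w.$$
For small $\varepsilon>0$, define
$$p(z)=\begin{cases}P-(1-w)\varepsilon,&z\le D_-,\\ P+w\varepsilon,&D_-+\eta\le z\le D_+,\\ 1,&z\ge D_++\eta,\end{cases}$$
with linear interpolation in the gaps. We apply Lemma 8 with $q=1$, so $\mu_-=0$.

At level $y$, take
$$\mu_L=Q\big(d+s'(1-d)\big)=P-R(s'),\qquad\mu_H=Q(d-s'd)=P+L(s').$$
Then $(1-w)\mu_L+w\mu_H=P$. By (17), $V_y(\mu_L)\le p(D_+)$ and $V_y(\mu_H)\le p(D_-)$. Since $(1-w)p(D_+)+wp(D_-)=P$, Lemma 8(a) gives $P^*_{\rm pub}(y)\le P$.

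At full adoption, $V_1(\mu)=p(g(\mu))$. By (17), this equals $1$ for $\mu<P-R_\eta$ and is at least $P+w\varepsilon$ for $\mu<P+L_\eta$. It is at least $P-(1-w)\varepsilon$ everywhere. Let
$$\ell(\mu)=P+w\varepsilon-\varepsilon\,\frac{\mu-P+R_\eta}{R_\eta+L_\eta}.$$
This decreasing function equals $P+w\varepsilon$ at $P-R_\eta$ and $P-(1-w)\varepsilon$ at $P+L_\eta$. For small $\varepsilon$ it also satisfies $\ell(0)\le1$. Hence $\ell\le V_1$ on $[0,1]$. Finally, $\ell(P)=P+(w-w_\eta)\varepsilon>P$, so Lemma 8(b) gives $P^*_{\rm pub}(1)>P$. ∎

## 5. Discussion

The proof of Theorem 3 explains why identical drivers are special. When signaling helps such a population, all uninformed drivers are already reckless, so a reassuring message cannot make a new adopter behave worse. With two types it can. Whether this outweighs the benefit of warnings depends on curvature. The accident function $0.05+0.20\sqrt z$ used for illustration by Liu et al. is concave, so their monotonicity conclusion for it survives any distribution of costs and any detector noise allowed in Section 2.

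A designer might try to avoid the adverse effect by broadcasting only to a designated random sample of the equipped drivers. Proposition 6 limits what this can achieve, because the detector is unchanged and only the audience shrinks. Compared with the best broadcast to all equipped drivers, such a restriction prevents at most one quarter of accidents. The instance in Theorem 2 attains this fraction.

The public menu can be strictly better than the display menu even for identical drivers. Take $r=3$, $p(z)=z$, $y=1$ and a perfect detector. For $P<1/4$, every display signal has $\Phi_{\sigma^k,1}(P)=1-kP>P$, so $P^*_{\rm disp}(1)=P_0=1/4$. Lemma 8(a), with posteriors $0$ and $1/4$, gives $P^*_{\rm pub}(1)\le1/5$. The gain comes from deliberate false warnings, as in the prosecutor example of Kamenica and Gentzkow (2011).

## 6. Conclusion

When drivers differ, optimal public signaling need not remove the adverse effect of V2V adoption. In the model studied here it confines the effect to the sharp factor $4/3$, and it removes the effect if drivers are identical, $p$ is concave or $g$ is convex. Two questions remain. For the display menu, the bound $4/3$ holds, but we have not determined the best constant. We have also assumed that equipment is independent of accident cost, and it would be useful to let drivers choose whether to adopt.
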